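# Algebraic proof complexity of planar coloring problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sperner's lemma and the arrows problem both say that a non-contractible loop of colors on the boundary of a board cannot be extended inside. We consider this CSP for any finite palette with fundamental group $G$ and any fixed boundary loop of class $\gamma\ne1$. We determine the limit of its refutation degree, counted in $2\times2$ blocks, as the board grows. For Nullstellensatz and polynomial calculus over every field, and for sum-of-squares over the reals, the limit is the supremum of those $k$ for which $\gamma-1$ lies in the $k$-th power of the augmentation ideal of $G$.

So the degree is bounded in characteristic $p$ exactly when $\gamma$ survives in a finite $p$-group, and in characteristic zero exactly when $\gamma$ survives in a torsion-free nilpotent group.

## 1 Introduction

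Nullstellensatz [4], polynomial calculus [8] and sum-of-squares (see [10]) refute a constraint satisfaction problem (CSP) by manipulating polynomials. Their main complexity measure is degree. In general the last two systems can need much smaller degree than the first.

Itsykson, Malova, Oparin and Sokolov [12] studied two planar CSPs. One encodes Sperner's lemma. The other says that an $n\times n$ board cannot be filled with arrows of eight directions so that neighbors differ by at most $45^\circ$ and no boundary arrow points outside. They showed that both have tree-like resolution complexity $2^{\Theta(n)}$. Their proof that the arrows problem is unsatisfiable adds up rotations along closed paths. For a fixed boundary, this is a Nullstellensatz refutation of the least possible degree.

Rotations suffice because the arrows form a circle. We ask what replaces them when the colors form another space. In Sperner's lemma with four colors, for example, the boundary may spell a commutator. Then every rotation number is zero, but a trichromatic triangle is still forced. What degree is needed to prove this?

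We answer this for every palette and every fixed boundary loop. Let $G$ be the fundamental group of the palette, $\gamma\neq1$ the class of the loop, and $I$ the augmentation ideal of the group algebra $\mathbb F[G]$. Put
$$k=\sup\{i:\gamma-1\in I^i\}.$$
We prove that, as $n\to\infty$, the Nullstellensatz and polynomial calculus degrees over $\mathbb F$ tend to $k$. For $\mathbb F=\mathbb R$, so does the sum-of-squares degree (Theorem 4.1). Here a function of one $2\times2$ block has degree one. With the usual variables for cells and colors, the degree for finite $k$ is eventually between $k$ and $2k+2$. We do not estimate how fast the limit is approached.

For instance, if the boundary arrows make $q\neq 0$ full turns, the limit in characteristic $p$ is the largest power of $p$ dividing $q$. For Sperner's lemma with four colors, every positive integer is the limit for some loop, in all three systems at once.

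The closest earlier result is topological. Podkorytov [14] proved that a loop lies in the $(r+1)$-st term of the lower central series exactly when some integer combination of loops homotopic to it looks like the constant loop on every $r$ points. He also identified the finite-order invariants of loops with the polynomial functions on $G$. Our upper bound uses such an invariant, and Section 3.1 is a discrete relative of his first theorem. These results concern the loop alone. A lower bound must also handle refutations that look inside the board, multiply derived equations and use positivity.

In proof complexity, linear degree lower bounds are known for Tseitin formulas and for equations over finite abelian groups [6, 10, 3]. They rely on torsion, which $G$ need not have. Beame and Riis [5] showed that in characteristic $p$ the Nullstellensatz degree of the bijective pigeonhole principle with $p^a$ extra pigeons grows with $a$. Riis [15] classified degree growth in positive characteristic for uniform families invariant under all permutations of a universe. A board has no such symmetry.

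Our proof borrows four ideas: refreshing randomness to defeat a few probes [11], playing the pigeonhole game with partial matchings [2], passing from width to degree through gadgets [1], and uncrossing directed paths in the plane [7].

## 2 Preliminaries

**Palettes.** Let $H$ be a finite connected graph whose vertices are called colors. Two colors are *compatible* if they are equal or adjacent. A *palette* is $H$ together with a set of *allowed* colorings of a $2\times2$ block such that:

1. in an allowed block, cells with a common side have compatible colors;
2. every block that uses one color, or two compatible colors, is allowed;
3. exchanging the upper left and lower right colors keeps a block allowed.

An allowed block defines a closed walk in $H$. Attach a disc along each such walk. The fundamental group $G$ of the resulting complex, at a fixed base color, is the *group of the palette*.

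For arrows, $H$ is the 8-cycle and $G=\mathbb Z$. Every finite connected simplicial complex gives a palette with the same fundamental group: cut the block along its rising diagonal, and require the colors of each triangle to span a simplex. A complete graph, viewed as a one-dimensional complex, gives Sperner's rule "no trichromatic triangle".

Fix a closed walk $c$ at the base color, with class $\gamma\ne1$. For $n$ larger than its length, the CSP $\Phi_n$ asks for a coloring of the $n\times n$ board in which all blocks are allowed. The top row is fixed to begin with $c$, and all other boundary cells have the base color. A solution would contract $c$, so $\Phi_n$ is unsatisfiable.

**Refutations.** Fix a field $\mathbb F$ and consider $\mathbb F$-valued functions on all assignments of a CSP. A function is *local* if it depends only on the variables of one constraint. For $\Phi_n$ this means one block. Let $R_d$ be the span of the products of at most $d$ local functions. An *axiom* is the indicator of one forbidden assignment of one constraint. Refutations of degree $d\ge1$ are defined as follows.

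- *Nullstellensatz:* an identity $1=\sum_a a h_a$, where $a$ runs over the axioms and $h_a\in R_{d-1}$.
- *Polynomial calculus:* a derivation of $1$ from the axioms by taking linear combinations and by multiplying derived elements of $R_{d-1}$ by local functions.
- *Sum-of-squares* ($\mathbb F=\mathbb R$): an identity $1+\sum_i g_i^2=\sum_a a h_a$ with $g_i\in R_{\lfloor d/2\rfloor}$ and $h_a\in R_{d-1}$.

A Nullstellensatz refutation gives refutations of the same degree in the other two systems. A degree-$d$ refutation in the usual variables "this cell has this color" gives one in the above sense, so our lower bounds also hold for that encoding.

**Depth.** The *augmentation ideal* $I\subset\mathbb F[G]$ is spanned by the elements $g-1$. The *depth* of $\gamma$ is $\sup\{i:\gamma-1\in I^i\}\in\{1,2,\dots,\infty\}$. Write $G_1=G$ and $G_{i+1}=[G_i,G]$.

**Proposition 2.1** (Jennings, Lazard; see [13, Chapter 11]). *In characteristic $p$, we have $g-1\in I^k$ if and only if $g\in\prod_{ip^j\ge k}G_i^{p^j}$. In characteristic zero, we have $g-1\in I^k$ if and only if $g^r\in G_k$ for some $r\ge1$.*

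A *weight* on a finite set is an $\mathbb F$-valued function with sum $1$. We use the words "average", "marginal" and "independent", and the symbol $\mathbb E$, for weights and their products. Even over $\mathbb R$, weights may be negative.

## 3 Degree lower bounds

**Theorem 3.1.** *Let $d\ge1$ and $\gamma-1\in I^{d+1}$. For all sufficiently large $n$, the CSP $\Phi_n$ has no polynomial calculus refutation of degree $d$. If $\mathbb F=\mathbb R$, it has no sum-of-squares refutation of degree $d$ either.*

We keep these assumptions throughout the section. First we replace the board by a plane graph of our choice.

Let $\Gamma$ be a finite plane graph in a square, with one dangling edge coming from the top side. Let $\Sigma\subset G$ be finite, closed under inversion, and contain $1$ and $\gamma$. A *labeling* assigns elements of $\Sigma$ to the directed edges. Reversing an edge inverts its label, and the dangling edge carries $\gamma$ inward. The *star* of a vertex is the tuple of labels entering it. The star is *balanced* if their clockwise product is $1$. The CSP $\Psi(\Gamma)$ asks that all stars be balanced. Its local functions are the functions of one star.

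**Lemma 3.1.** *For every $\Gamma$ and $\Sigma$ and all sufficiently large $n$, a degree-$d$ refutation of $\Phi_n$ gives a degree-$d$ refutation of $\Psi(\Gamma)$ in the same system.*

The proofs of Lemmas 3.1, 3.3 and 3.9 are in Appendix A.

Informally, the boundary sends into $\Gamma$ a cable of strands whose labels multiply to $\gamma$, and a refutation has to find its loose end. We construct a weighted cable that looks like empty space on any $d$ stars. We then route it through a network in which it can always be continued.

### 3.1 Words

Choose a finite alphabet that generates $G$ as a monoid. Words contain no inverse letters, and the *value* of a word is its product in $G$. Work in the algebra of noncommutative polynomials in variables $X_a$, one for each letter, modulo the monomials of degree above $d$. The Magnus map is the multiplicative map given by $M(a)=1+X_a$. The coefficient of $X_{a_1}\cdots X_{a_t}$ in $M(v)$ counts the occurrences of $a_1\cdots a_t$ as a subsequence of $v$. Powers are defined by $(1+z)^\alpha=\sum_b\binom\alpha b z^b$.

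**Lemma 3.2.** *Let $w$ be a word of value $\gamma$. There are words $m_1,\dots,m_s$ of value $1$ and rational numbers $\alpha_i$ such that*
$$M(w)\,M(m_1)^{\alpha_1}\cdots M(m_s)^{\alpha_s}=1.$$
*In positive characteristic the $\alpha_i$ are integers.*

*Proof.* Extend $M$ to the free group $F$ on the alphabet, and let $K$ be the kernel of $F\to G$. This kernel is generated by words. Indeed, choose words $u_h,v_h$ of values $h,h^{-1}$, with $u_1$ empty. Then $K$ is generated by the elements
$$u_hau_{ha}^{-1}=(u_hav_{ha})(u_{ha}v_{ha})^{-1}.$$

In characteristic $p$, the map $M$ kills $F_i^{p^j}$ whenever $ip^j>d$. Proposition 2.1 therefore gives $M(w)\in M(K)$, as required.

In characteristic zero, it gives $M(w)^r\in M(K)$ for some $r\geq 1$. Let $U$ be the group generated by all $M(m)^\alpha$, where $m$ is a word of value $1$ and $\alpha\in\mathbb Q$. It is nilpotent and has divisible abelianization. Hence its lower central factors are divisible, and so is $U$. Thus $M(w)^r$ has an $r$-th root in $U$. Roots with constant term $1$ are unique, as one sees by taking logarithms. So $M(w)\in U$. ∎

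For an *exponent vector* $j\in\{0,\dots,d\}^s$ put
$$w(j)=w\,m_1^{j_1}\cdots m_s^{j_s},\qquad \rho(j)=\prod_i\binom{\alpha_i}{j_i}\binom{d-\alpha_i}{d-j_i}.$$
Every $w(j)$ has value $\gamma$. The factors of $\rho$ are Lagrange interpolation coefficients. So under the weight $\rho$ the $j_i$ are independent, and
$$\mathbb E\,Q(j_i)=Q(\alpha_i)\quad\text{for every integer-valued polynomial }Q\text{ of degree at most }d.\tag{1}$$
Hence $\mathbb E\,M(w(j))=1$. In other words,
$$\text{each word of length }1,\dots,d\text{ occurs on average zero times as a subsequence of }w(j).\tag{2}$$

We also need to place the letters so that their positions do not reveal their indices.

**Lemma 3.3.** *For every $L$ there are a finite ordered set $P$ and an integer weight $\mu$ on the strictly increasing $L$-tuples from $P$ such that the marginal of $\mu$ on a set of coordinates depends only on the size of that set.*

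We take $L$ to be the length of $w(d,\dots,d)$.

### 3.2 Cables

**The network.** Put $N=7(7d+2)$. Take a grid of crossings $(i,i')$, with rows $i=0,\dots,N$ directed to the right and columns $i'=1,\dots,N$ directed upward. Row $0$ is at the bottom. Add a *source edge* from the top side of the square to $(0,1)$. For each $i'$, add a *return edge* from $(N,i')$ to $(N+1-i',1)$. The return edges are nested around the upper left corner, so the graph is plane.

Subdivide every edge into a *road* of $\ell>2d$ edges, and call the result the *network*. Let $e_0$ be the first edge of the source road. An *interval* is a set of consecutive edges of one road. For a set $X$ of edges, $X^{+t}$ is the set of edges within distance $t$ of $X$. Here distinct edges with a common end are at distance $1$.

A *flow* is any map $\varphi$ from the edges to $\{0,1\}$ with $\varphi(e_0)=1$. It need not be conserved. Edges of value $1$ are *used*. At each vertex where $\varphi$ is conserved, pair the used incoming edges with the used outgoing edges without crossing. If all four edges are used, left is paired with top and bottom with right. At other vertices pair nothing. The used edges now form open or closed trails, called *cables*.

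**The graph $\Gamma_\ell$.** Replace each network edge by a rectangular *corridor* with $2d+2$ transversal *levels*, the first and last being its ends. On each level mark a copy of $P$ and join consecutive marked points. Between consecutive levels, draw all straight segments from a marked point of one to a marked point of the other.

Replace each inner network vertex by a square *junction*, with its corridors attached to different sides in the given cyclic order. Draw all segments between marked points on different sides. Make every crossing of segments a vertex. Finally, join all marked points on the first level of $e_0$ to a vertex $x_0$, which receives the dangling edge.

**Seeds.** Every network edge has an independent *seed* from a finite weighted set $\Omega$. A seed consists of the following independent data:

- for each level, an $L$-tuple of *positions*, with weight $\mu$;
- a nonempty set $S\subseteq\{1,\dots,d+1\}$, with weight $(-1)^{|S|+1}$;
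- exponent vectors $j^0,\dots,j^{d+1}$, each with weight $\rho$.

A flow and a choice of seeds define a labeling as follows. Along each cable draw $L$ *lanes*. Lane $i$ visits the $i$-th position on every level and is straight in between. Positions increase from left to right when the corridor points down. All lanes are disjoint. Each lane corresponds to a letter of $w(d,\dots,d)$, so it belongs either to $w$ or to one of the $d$ *copies* of some $m_i$.

For $b\in S$, the space between levels $2b-1$ and $2b$ of the corridor is a *cut*. The cuts divide the cables into *stretches*. A stretch that starts after cut $b$ of an edge uses the vector $j^b$ of that edge. The first stretch of an open cable uses the vector $j^0$ of its first edge, except that the stretch starting at the source uses the zero vector.

The lanes of $w$ carry their letters along the whole cable, including the cuts. At the source they start from $x_0$. In a stretch with vector $j$, the lanes of the first $j_i$ copies of each $m_i$ also carry their letters. On a level that borders a cut, each of these copies is closed by a *cap*: the level edges between its lanes carry the partial products that balance their stars. This is possible because $m_i$ has value $1$. All other edges carry $1$. Let $\Sigma$ contain all labels that occur and their inverses.

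For a vertex $x$ of $\Gamma_\ell$, let $e(x)$ be the edge whose closed corridor contains $x$. If $x$ is inside a junction, let $e(x)$ be any edge at that junction, and put $e(x_0)=e_0$. The set $E(x)=\{e(x)\}^{+1}$ has at most $7$ edges.

**Lemma 3.4.** *The star of $x$ is determined by the flow and the seeds on $E(x)$. It is balanced if the flow is conserved at each end of $e(x)$ other than the source.*

*Proof.* Every corridor contains a cut, so a stretch meeting a corridor starts in that corridor or in the preceding one. The pairings and positions that affect $x$ are also determined on $E(x)$. Under the conservation assumption, $x$ has a trivial star, or a lane passes through it, or it lies on a cap, or it is $x_0$. In the last case it is balanced because $w$ has value $\gamma$. ∎

For a product $f$ of local functions, let $f(\mathbf 1)$ be its value when all the stars involved are trivial.

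**Lemma 3.5.** *Let $f$ be a product of at most $d$ local functions at vertices $x$ with $e_0\notin E(x)$. For every flow, the average of $f$ over the seeds is $f(\mathbf 1)$.*

*Proof.* Write each factor $g$ as $g(\mathbf1)+(g-g(\mathbf1))$ and expand. It then suffices to show that $\mathbb Ef=0$ for a nonempty product whose factors vanish on the trivial star. If a labeling is a union of vertex-disjoint *pieces*, such a factor equals the sum of its values on the individual pieces. So $f$ is a sum over all assignments of pieces to factors. No factor sees the corridor of $e_0$, so we may treat its first stretch like that of any other open cable.

*Step 1: we may use one exponent vector for each cable.* Fix the cuts. Take as pieces the $w$-part of each cable, and each present copy in each stretch together with its caps. The *shape* of an assignment forgets the indices of the chosen copies. It remembers their stretches $\tau$, their types $i$, and the relative order, with equalities, of copies with the same $\tau$ and $i$.

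Different levels have independent positions, and every level belongs to only one stretch. By Lemma 3.3, the average of a term over the positions therefore depends only on its shape. Suppose that a shape uses $b_{\tau,i}$ distinct copies of $m_i$ in the stretch $\tau$, and let $j^\tau$ be the vector of that stretch. The number of assignments of this shape is
$$\prod_{\tau,i}\binom{j^\tau_i}{b_{\tau,i}},\qquad\text{where }\sum b_{\tau,i}\le d.$$
By (1), its average is $\prod_{\tau,i}\binom{\alpha_i}{b_{\tau,i}}$. By (1) again, the average is the same if all stretches of a cable share one vector of weight $\rho$, independently for different cables. From now on they do.

*Step 2: we may remove all cuts.* Fix the positions and the shared vectors. The labeling now also makes sense when $S$ is empty. Each star depends on at most one event "$b\in S$". So in each corridor, $f$ ignores at least one of the $d+1$ events, and $\sum_S(-1)^{|S|}f=0$, where the sum includes $S=\emptyset$. Thus averaging over nonempty $S$ gives the value at $S=\emptyset$.

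*Step 3: uncut cables average to zero.* Now take single lanes as pieces. The shape of an assignment records the cables, letters and relative order of the chosen lanes. Again the average over the positions depends only on the shape. The number of assignments of a given shape is a product, over the cables, of subsequence counts in their words $w(j)$. At least one of these subsequences is nonempty, so the average is zero by (2). ∎

### 3.3 Polynomial calculus

A partial injection $\sigma$ from rows to columns prescribes flow values as follows:

- the source and return roads get $1$;
- if $\sigma(i)$ is defined, the road $(i,i')\to(i,i'+1)$ gets $1$ when $\sigma(i)>i'$, and $0$ otherwise;
- if $\sigma^{-1}(i')$ is defined, the road $(i,i')\to(i+1,i')$ gets $1$ when $\sigma^{-1}(i')\le i$, and $0$ otherwise.

A flow is *legal on* a set $Y$ of edges if a single $\sigma$ prescribes all its values on $Y$. It is then conserved at every inner vertex whose edges all lie in $Y$. Indeed, at a crossing the inflow minus the outflow is $[\sigma(i)=i']-[\sigma^{-1}(i')=i]=0$.

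A *state* is a pair $(\varphi,X)$ such that $X$ is the union of $\{e_0\}$ and at most $7d$ intervals, and $\varphi$ is legal on $X^{+2d}$. States exist: take $X=\{e_0\}$ and use the source road.

**Lemma 3.6.** *For every state $(\varphi,X)$ and every edge $e$, we can change $\varphi$ outside $X^{+2d}$ so that it becomes legal on $(X\cup\{e\})^{+\ell}$.*

*Proof.* The larger set meets at most $7(7d+2)=N$ roads, and each road needs at most one pair of $\sigma$. Keep only the pairs needed for $X^{+2d}$. Add pairs for the other roads one at a time. Before each addition fewer than $N$ pairs are in use, so a free row and a free column exist. ∎

Let $e_0\in X$. Evaluate $f\in R_d$ on the labeling given by $\varphi$ and the seeds, and average over the seeds outside $X$. The result is a function $f_{\varphi,X}$ of the seeds in $X$, and it depends linearly on $f$.

Suppose that $f$ is a product of at most $d$ local functions. Link two factors if their sets $E(x)$ intersect. Call a factor *anchored* if its connected component contains a factor whose set $E(x)$ meets $X$. Every anchored factor has $E(x)\subseteq X^{+2d}$. Write $f=f^{\rm anc}f^{\rm rest}$. The two parts depend on disjoint sets of seeds, and the second does not depend on the seeds in $X$. Lemma 3.5 gives
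$$f_{\varphi,X}=f^{\rm rest}(\mathbf1)\cdot(f^{\rm anc})_{\varphi,X}.\tag{3}$$

**Lemma 3.7.** *Let $e_0\in X$ and $f\in R_d$.*

*(a) The function $f_{\varphi,X}$ depends on $\varphi$ only through its values on $X^{+2d}$.*

*(b) If $\varphi$ is legal on $X^{+2d}$, then $(ah)_{\varphi,X}=0$ for every axiom $a$ and every $h\in R_{d-1}$.*

*(c) If, in addition, $X$ is the union of $\{e_0\}$ and $q$ intervals, then $f_{\varphi,X}$ is a signed sum of at most $3^q$ functions $f_{\varphi,Y}$, where each $(\varphi,Y)$ is a state. The signs and the sets $Y\subseteq X$ do not depend on $f$.*

*Proof.* Part (a) follows from (3).

For (b), we may assume that $h$ is a product. If $a$ is anchored, it vanishes for all seeds by Lemma 3.4. Otherwise it contributes the factor $a(\mathbf 1)=0$ to (3).

For (c), we may assume that the intervals are disjoint and avoid $e_0$. For a set $J$ of these intervals, let $Y_J$ be their union together with $e_0$, and put
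$$\Delta_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}f_{\varphi,Y_{J'}}.$$
Then $f_{\varphi,X}=\sum_J\Delta_J$. Each product in $f$ depends on at most $7d$ seeds. If $|J|>7d$, it ignores some interval of $J$, so $\Delta_J=0$. ∎

**Lemma 3.8.** *For $\ell>2d$, the CSP $\Psi(\Gamma_\ell)$ has no polynomial calculus refutation of degree $d$.*

*Proof.* Let $W$ be the space of $f\in R_d$ such that $f_{\varphi,X}=0$ for all states. It contains the axioms and does not contain $1$. It remains to show that $gf\in W$ whenever $f\in W\cap R_{d-1}$ and $g$ is a local function, say at $x$.

Take a state $(\varphi,X)$. By Lemmas 3.6 and 3.7(a), we may assume that $\varphi$ is legal on $(X\cup\{e(x)\})^{+\ell}$. Put $X'=X\cup E(x)$. Lemma 3.7(c) gives $f_{\varphi,X'}=0$. Since $g$ depends only on seeds in $X'$, we have $(gf)_{\varphi,X'}=g\,f_{\varphi,X'}=0$. Averaging over the seeds in $X'\setminus X$ gives $(gf)_{\varphi,X}=0$. ∎

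### 3.4 Sum-of-squares

Now let $\mathbb F=\mathbb R$. Our weights are not positive, so the average of a square may be negative. We show that this requires strong dependence on the seeds just outside $X$. The next lemma says that a function of bounded degree cannot keep up such dependence while $X$ grows along long roads.

All norms below are $L^2$ norms for the *uniform* distribution.

**Lemma 3.9.** *For all $C$ and $D$ there is a $T$ for which the following is impossible. The variables $\omega_1,\dots,\omega_T$ range over finite weighted sets, and the weighted average $A_t$ over $\omega_t$ is an operator of norm at most $C$. The functions $u_t(\omega_1,\dots,\omega_t)$ take values in a Euclidean space and are sums of functions of at most $D$ variables. Finally, $\|u_0\|=1$, and for $t=1,\dots,T$,*
$$u_{t-1}=A_tu_t,\qquad\|u_t\|\le C,\qquad\|u_{t-1}\|\le C\|u_t-u_{t-1}\|.$$

**Lemma 3.10.** *For some $\ell$, the CSP $\Psi(\Gamma_\ell)$ has no sum-of-squares refutation of degree $d$.*

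*Proof.* Let $\ell=2d(T+1)$, and suppose that $1+\sum g_i^2=\sum ah_a$ is a refutation. Constants below do not depend on $T$ or on the refutation.

Put $g=(g_i)_i$ and choose a state $(\varphi,X)$ that maximizes $\|g_{\varphi,X}\|$. By Lemmas 3.6 and 3.7(a), we may assume that $\varphi$ is legal on $X^{+\ell}$. For $0\le t\le T$ put
$$X_t=X^{+2dt},\qquad u_t=g_{\varphi,X_t}.$$
Each $X_t$ is a union of boundedly many intervals, and each $X_{t+1}\setminus X_t$ has boundedly many edges. Lemma 3.7(c) and maximality give
$$\|u_t\|\le C_1\|u_0\|.\tag{4}$$
We claim that, for $t<T$,
$$1+\|u_t\|^2\le C_2\|u_{t+1}-u_t\|^2.\tag{5}$$

Fix values $\theta$ of the seeds in $X_t$ and write $\Lambda(f)=f_{\varphi,X_t}(\theta)$. For $f\in R_{\lfloor d/2\rfloor}$, put $\hat f=f_{\varphi,X_{t+1}}(\theta,\cdot)$. This is a function of the seeds in $X_{t+1}\setminus X_t$.

We first show that $\hat f=0$ implies $\Lambda(ff')=0$ for all $f'\in R_{\lfloor d/2\rfloor}$. We may assume that $f'$ is a product. Write $f'=f^{\rm in}f^{\rm out}$, where $f^{\rm out}$ collects the factors with $E(x)\not\subseteq X_{t+1}$. These factors cannot be anchored to $X_t$ in any product of at most $d$ factors. So (3) gives
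$$\Lambda(ff')=f^{\rm out}(\mathbf1)\,\Lambda(ff^{\rm in}).$$
Since $f^{\rm in}$ depends only on seeds in $X_{t+1}$, the last factor is the weighted average of $\hat f f^{\rm in}$, which is zero.

Consequently $\Lambda(ff')=\beta(\hat f,\hat f')$ for a symmetric bilinear form $\beta$ on the space of all $\hat f$. This space has a basis that comes from products of indicators of single stars. For such products, every value of $\hat f$ and every number $\Lambda(ff')$ is the total weight of a subset of $\Omega^{7d}$. So these numbers lie in a fixed finite set. The domain of $\hat f$ has bounded size, so there are only finitely many possibilities for the basis and the matrix of $\beta$. Hence $|\beta(v,v)|\le C_2\|v\|^2$.

By Lemma 3.7(b), $1+\sum_i\Lambda(g_i^2)=0$. Put $v_i=\hat g_i-\Lambda(g_i)$. Then $\Lambda(g_i^2)=\Lambda(g_i)^2+\beta(v_i,v_i)$, so
$$1+\sum_i\Lambda(g_i)^2\le C_2\sum_i\|v_i\|^2.$$
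Taking the uniform mean over $\theta$ proves (5).

By (4) and (5), $u_0\ne0$. Let $\omega_t$ be the tuple of seeds in $X_t\setminus X_{t-1}$. Regard $u_t/\|u_0\|$ as a function of $\omega_1,\dots,\omega_t$, with values in the Euclidean space of vector functions of the seeds in $X$. These functions satisfy the conditions of Lemma 3.9 with $D=7d$ and a constant $C$. For large $T$ this is a contradiction. ∎

Theorem 3.1 follows from Lemmas 3.1, 3.8 and 3.10.

## 4 The limit degree is the depth

The upper bound is the rotation argument of [12], carried out in a truncated group algebra.

**Lemma 4.1.** *If $\gamma$ has finite depth $k$, then $\Phi_n$ has a Nullstellensatz refutation of degree $k$.*

*Proof.* A spanning tree of $H$ assigns an element of $G$ to each ordered pair of compatible colors, so that the product along a closed walk at the base color is its class. Assign $1$ to incompatible pairs. For a path $\pi$ of cells, let $h(\pi)\in\mathbb F[G]/I^{k+1}$ be the product of these elements along $\pi$. It is a function of the coloring.

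Start with the path along the top and right sides, for which $h=\gamma$. Move it across the blocks, one at a time, to the path along the left and bottom sides, for which $h=1$. One move changes $h$ by $h(\pi_1)\,\delta\,h(\pi_2)$, where $\pi_1$ and $\pi_2$ are the unchanged parts. The element $\delta\in I$ depends only on the block and vanishes when the block is allowed. So it is a combination of axioms with coefficients in $I$.

Write each factor of $h(\pi_1)$ and $h(\pi_2)$ as $1+\varepsilon$, where $\varepsilon$ is a local function with values in $I$, and expand. Terms with $k$ or more factors $\varepsilon$ vanish. Summing over all moves expresses $\gamma-1$ as a combination of axioms, each multiplied by at most $k-1$ local functions. Since $\gamma-1\notin I^{k+1}$, some linear functional on $\mathbb F[G]/I^{k+1}$ sends it to $1$. Applying this functional gives the refutation. ∎

Each $\varepsilon$ depends on two cells and each axiom on four. So in the usual variables this refutation has degree at most $2k+2$.

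Lemma 4.1 and Theorem 3.1 give the main result.

**Theorem 4.1.** *Fix a palette, a field $\mathbb F$, and a boundary loop whose class $\gamma\ne1$ has depth $k\le\infty$ over $\mathbb F$. Count degree in blocks. As $n\to\infty$, the least degree of a Nullstellensatz refutation of $\Phi_n$ and the least degree of a polynomial calculus refutation both tend to $k$. If $\mathbb F=\mathbb R$, the same holds for sum-of-squares.*

**Corollary 4.1.** *In characteristic $p$, these degrees are bounded if and only if $\gamma$ has nontrivial image in a finite $p$-group quotient of $G$. In characteristic zero, they are bounded if and only if $\gamma$ has nontrivial image in a torsion-free nilpotent quotient.*

*Proof.* The group $G$ is finitely generated, so its quotients by the subgroups in Proposition 2.1 are of the stated kinds. Conversely, every quotient of such a kind kills these subgroups for large $k$. ∎

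**Corollary 4.2.** *The following values of the limit degree occur.*

1. *For arrows whose boundary loop makes $q\ne0$ full turns, the limit is $1$ in characteristic zero. In characteristic $p$ it is the largest power of $p$ dividing $q$.*
2. *For Sperner's rule with four colors and every $k\ge1$, some boundary loop has limit $k$ over every field.*
3. *Some palette has a boundary loop with infinite limit over every field.*

*Proof.* In the first case, the depth is the multiplicity of the root $1$ of $z^{|q|}-1$.

In the second case, $G$ is free of rank three. Take two free generators $x,y$ and the commutator $\gamma=[\dots[[x,y],y],\dots,y]$ of weight $k$. It lies in $G_k$. Its Magnus expansion contains $X_xX_y^{k-1}$ with coefficient $\pm1$, so its depth is exactly $k$.

For the third, triangulate a presentation complex of $\langle x,y\mid yxy^{-1}=x^2\rangle$. The nontrivial element $x=yxy^{-1}x^{-1}$ lies in every $G_i$. ∎

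## A Proofs from Section 3

**Proof of Lemma 3.1.** We map labelings to colorings so that each block is constant or is a function of one star, and is allowed whenever that star is balanced. Under this substitution, local functions stay local and axioms become sums of axioms, which proves the lemma.

Replace each vertex of degree above three by a rooted plane tree with degrees at most three. Label the new edges so that all its vertices except the root are balanced. The new labels are functions of the old star, and the root is balanced if the old star is. Redraw the graph, with the same embedding, along the lines of a square lattice. Let the dangling edge enter the upper left lattice point from above, and give unused lattice edges the label $1$.

For each of the finitely many labels $h$, choose a closed walk $c_h$ of class $h$, with $c_1$ constant and $c_\gamma=c$. Replace each lattice point by a large square tile, so that neighboring tiles share a side. A side crossed by a downward edge with label $h$ spells $c_h$ from its left end. A side crossed by a leftward edge with label $h$ spells $c_h$ downward, starting from its middle. All other side cells, and all cells outside the tiles, have the base color. Tiles of unbalanced stars are filled arbitrarily.

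For a balanced star, the boundary of the tile is contractible. We fill the tile row by row. The following changes between consecutive rows create only blocks with at most two compatible colors:

- moving one change of color within its two adjacent runs;
- admitting a new change of color at an end of the row;
- inserting or deleting a backtrack, $aaa\leftrightarrow aba$.

An allowed block with top row $(b,z)$ and bottom row $(a,b')$ also permits the change from $abzz$ to $aab'z$. This replaces the walk $abz$ by $ab'z$. The reflected block gives the opposite replacement. These moves and backtracks generate homotopy of walks with fixed ends.

First admit all changes of color from the two vertical sides. The row is then homotopic to the bottom side, and finitely many moves transform it into that side. The number of moves and the width they need do not depend on the tile size. There are finitely many stars, so one tile size serves them all. ∎

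**Proof of Lemma 3.3.** Let $\partial_a$ denote summing out coordinate $a$. We construct finitely supported integer weights $\mu_t$ on the increasing $t$-tuples of rationals, with $\partial_a\mu_t=\mu_{t-1}$ for all $a$. Then we take $\mu=\mu_L$. Let $\mu_0$ be the unit mass on the empty tuple.

To construct $\mu_t$, start with $\nu=0$ and correct the marginals $a=1,\dots,t$ in turn. Suppose that $\partial_b\nu=\mu_{t-1}$ for all $b<a$, and put $\eta=\mu_{t-1}-\partial_a\nu$. For $b<a$,
$$\partial_b\eta=\mu_{t-2}-\partial_{a-1}\partial_b\nu=0.$$

Fix the values $z$ of the coordinates $a,\dots,t-1$ of $\eta$. Let $Q$ be the finite set of values taken by the other coordinates on the support of this slice. They all precede the entries of $z$. Write $x^+$ for the successor of $x$ in $Q$. Since its marginals vanish, the slice is an integer combination of the *boxes*
$$(\delta_{x_1}-\delta_{x_1^+})\otimes\dots\otimes(\delta_{x_{a-1}}-\delta_{x_{a-1}^+})\otimes\delta_z.$$
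The coefficient of a box is the mass that the slice gives to $\{y:y_b\le x_b\text{ for all }b<a\}$.

Replacing one condition $y_b\le x_b$ by $y_b\ge x_b^+$ only changes the sign of this mass. If $x_{b+1}\le x_b^+$, the new set contains no increasing tuple, so the coefficient is zero. Thus only boxes with $x_1<x_1^+<x_2<x_2^+<\cdots$ occur.

In each such box, insert as coordinate $a$ a rational number that lies above all earlier entries and below all later ones. This gives a function $\eta'$ on increasing $t$-tuples with $\partial_a\eta'=\eta$ and $\partial_b\eta'=0$ for $b<a$. Replace $\nu$ by $\nu+\eta'$. ∎

**Proof of Lemma 3.9.** Use the orthogonal Efron–Stein decomposition [9] for the uniform distribution. Let $u_t^j$ be the sum of the components of $u_t$ on sets of $j$ variables. It vanishes for $j>D$. Let $h_t^j$ be the sum of those components of $u_t^j$ that involve $\omega_t$. Put $a_t^j=\|u_t^j\|$ and $b_t^j=\|h_t^j\|$, so that $b_t^j\le a_t^j\le C$.

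The operator $A_t$ fixes a component that does not involve $\omega_t$. It sends a component that involves $\omega_t$ to a component on the same set with $\omega_t$ removed. Hence
$$u_t^j-h_t^j=u_{t-1}^j-A_th_t^{j+1}.$$
The left side is orthogonal to $h_t^j$, so
$$(a_t^j)^2\ge(a_{t-1}^j)^2+(b_t^j)^2-2C^2b_t^{j+1}.\tag{6}$$
Also $u_t-u_{t-1}=\sum_j(h_t^j-A_th_t^j)$, so
$$a_{t-1}^i\le C(1+C)\sum_jb_t^j\quad\text{for every }i.\tag{7}$$

Suppose that such functions exist for every $T$. Passing to a pointwise limit along a subsequence, we obtain numbers $0\le b_t^j\le a_t^j\le C$ that satisfy (6) and (7) for all $t$. They have $a_0^0=1$ and vanish for $j>D$.

Summing (6) gives
$$\sum_{t\le T}(b_t^j)^2\le C^2+2C^2\sum_{t\le T}b_t^{j+1}.$$
By downward induction on $j$ and the Cauchy–Schwarz inequality, $\sum_{t\le T}b_t^j=o(T)$ for every $j$. By (7), also $\sum_{t\le T}a_t^j=o(T)$ for every $j$.

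Now take the largest $j$ for which the sequence $a_t^j$ is not identically zero. Then $b_t^{j+1}=0$ for all $t$, so $a_t^j$ is nondecreasing by (6). Its sum over $t\le T$ is therefore not $o(T)$, a contradiction. ∎
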